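# Optimal Sample Complexity for Average Reward Markov Decision Processes without a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy learning in a uniformly ergodic average reward Markov decision process (MDP). Wang, Blanchet and Glynn showed that $\widetilde O(|S||A|t_{\rm mix}\epsilon^{-2})$ calls to a generative model suffice to find an $\epsilon$-optimal policy. The best later bound is $O(|S||A|t_{\rm mix}\epsilon^{-2}\log(|S||A|/\delta))$, where $\delta$ is the failure probability. We remove the generative model, and we remove the factor $\log(|S||A|)$ from the leading term. Our algorithm follows one trajectory, with no resets, and uses
$$O\Big(|S||A|t_{\rm mix}\big(\epsilon^{-2}+\epsilon^{-1}\log^6(|S||A|t_{\rm mix})\big)\log(1/\delta)\Big)$$
transitions in expectation, for every $\epsilon\in(0,1]$. The bound involves no diameter, cover time or minimal stationary probability. For $\epsilon$ below an inverse polylogarithmic threshold, it matches up to a universal constant a lower bound that holds even with a generative model.

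## 1 Introduction

Sharp sample complexity bounds for average reward MDPs (AMDPs) are usually proved under a generative model, which returns a next state for any requested state-action pair. A controller operating a physical system has less freedom. It sees transitions only from the state it occupies, and it must reach other states through dynamics it does not yet know.

Wang, Blanchet and Glynn (2024) proved that a uniformly ergodic AMDP with mixing time $t_{\rm mix}$ can be solved to accuracy $\epsilon$ with $\widetilde O(|S||A|t_{\rm mix}\epsilon^{-2})$ generative samples. Their algorithm draws equally many samples from every pair. A trajectory cannot imitate this design, because uniform ergodicity allows states that are arbitrarily hard, or impossible, to reach. We show that the generative model is nevertheless worth at most a constant factor.

**Theorem 0 (Informal).** *Let the AMDP be uniformly ergodic. For every $\epsilon\in(0,1]$, an $\epsilon$-optimal stationary deterministic policy can be learned with probability $1-\delta$ from one trajectory of length $\widetilde O(|S||A|t_{\rm mix}\epsilon^{-2})$. If $\epsilon\le\log^{-6}(3|S||A|t_{\rm mix})$ and $t_{\rm mix}\ge 8\log_2|S|$, the minimax expected sample complexity is*
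$$\Theta\Big(\frac{|S||A|t_{\rm mix}}{\epsilon^2}\log\frac1\delta\Big),$$
*with or without a generative model. Here $\Theta$ hides only universal constants.*

The precise statements are Theorems 2 and 3. Table 1 compares them with earlier bounds.

**Table 1.** Bounds specialized to uniformly ergodic AMDPs, with $d=|S||A|$.

| Origin | Access | Sample complexity |
|---|---|---|
| Jin and Sidford (2021) | generative | $\widetilde O(d\,t_{\rm mix}\epsilon^{-3})$ |
| Wang, Blanchet and Glynn (2024) | generative | $O(d\,t_{\rm mix}\epsilon^{-2}\log\frac{d\,t_{\rm mix}}{\epsilon\delta})$ |
| Zurek and Chen (2026a) | generative | $O(d\,t_{\rm mix}\epsilon^{-2}\log\frac d\delta)$ |
| Lee, Ryu and Aggarwal (2026) | one trajectory | $\widetilde O(\epsilon^{-2})$, with coverage-dependent factors |
| **Theorem 2** | **one trajectory** | $O(d\,t_{\rm mix}(\epsilon^{-2}+\epsilon^{-1}\log^6(d\,t_{\rm mix}))\log\frac1\delta)$ |
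| Lower bound, Theorem 3 | generative, adaptive | $\Omega(d\,t_{\rm mix}\epsilon^{-2}\log\frac1\delta)$ |
| Lower bound, Theorem 3 | generative, fixed allocation | $\Omega(d\,t_{\rm mix}\epsilon^{-2}\log\frac d\delta)$ |

### 1.1 Literature Review

**Average reward learning with a generative model.** Jin and Sidford (2021) proved the lower bound $\Omega(d\,t_{\rm mix}\epsilon^{-2})$, which Wang, Blanchet and Glynn (2024) matched up to logarithms. Zurek and Chen replaced $t_{\rm mix}$ by the optimal bias span $H^*=O(t_{\rm mix})$ (2023), removed the need to know $H^*$ (2025), and treated model-free methods (2026b). The sharpest bound we know is $O(dH^*\epsilon^{-2}\log(d/\delta))$, due to Zurek and Chen (2026a). They show that it is optimal over the span-based class when the allocation of samples is fixed in advance.

**Learning from one trajectory.** Tuynman, Degenne and Kaufmann (2024) showed that online policy identification admits no bound polynomial in $|S|$, $|A|$ and $H^*$. So $t_{\rm mix}$ cannot be replaced by $H^*$ in Theorem 0. Their algorithm and the work of T. Wang (2026) concern communicating MDPs. The bounds of Lee, Ryu and Aggarwal (2026) depend on a cover time and a minimal visitation probability.

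For regret over $T$ steps, Ortner (2020) obtained $\widetilde O(\sqrt{d\,t_{\rm mix}T})$ for large $T$. Zamir, Zurek and Chen (2026) obtained $\widetilde O(\sqrt{dH^*T}+|S|dH^*)$. At per-step error $\epsilon$, the second term is negligible only if $\epsilon\lesssim1/|S|$.

**Logarithms and lower order terms.** The MOSS algorithm (Audibert and Bubeck, 2009) removes the logarithm from minimax bandit regret. Zamir, Boone, Zurek and Chen (2026) do the same for time-inhomogeneous episodic MDPs with sufficiently many episodes. Like ours, their algorithm does not insist that every estimate be optimistic. Zhang, Chen, Lee and Du (2024) remove the $|S|^2$ term in that episodic model, up to logarithms, using independence between stages. An AMDP has no such stages.

### 1.2 Algorithm Methodology

We do not reduce to a discounted problem. Instead we guess a target $\rho$ for the optimal gain, run an optimistic learner with rewards $r-\rho$, and adjust $\rho$ by bisection. The learner uses variance bonuses (Azar, Osband and Munos, 2017) in a monotone form (Zhang, Ji and Du, 2021). It updates when a count doubles (Jaksch, Ortner and Auer, 2010). The analysis has two main parts.

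*Optimism on average.* As in MOSS, the bonus is too small to cover the error at every state. The uncovered errors are, however, small on average under the stationary law of an optimal policy. We absorb them into the bias function by solving a Poisson equation. A quadratic change of variable supplies the slack needed for the new errors this creates. This is a pointwise relative of the total variance argument of Azar, Munos and Kappen (2013). Dependence on the data is handled by a leave-one-out step in the spirit of Agarwal, Kakade and Yang (2020).

*Chaining along the value estimates.* With $\rho$ fixed, the estimates only decrease and have range $O(t_{\rm mix})$. At any time scale, decrements of size $h$ therefore occur $O(|S|t_{\rm mix}/h)$ times and have a short description. We show that their variance along the trajectory is, up to lower order terms, at most a constant times $h$ times the learner's cumulative error. The two factors of $h$ cancel, which gives a self-bounding inequality with no $|S|^2$ term.

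## 2 Markov Decision Processes: Definitions

The state set $S$ and action set $A$ are finite, and $d=|S||A|$. A pair $z=(s,a)$ has a known reward $r(z)\in[0,1]$ and an unknown transition law $p_z$. For $f:S\to\mathbb R$, let $p_z[f]$ and $\sigma_z^2(f)$ be the mean and variance of $f$ under $p_z$, and let $|f|_{\rm span}=\max f-\min f$. The set of stationary deterministic policies is $\Pi$. Each $\pi\in\Pi$ has a transition matrix $P_\pi$ and a reward vector $r_\pi$.

### 2.1 Average Reward MDP

We make the same assumption as Wang, Blanchet and Glynn (2024).

**Assumption 1 (Uniform ergodicity).** Each $P_\pi$, $\pi\in\Pi$, has a stationary law $\eta_\pi$, and the learner knows an integer $\tau$ with
$$\tau\ge t_{\rm mix}:=\max_{\pi\in\Pi}\inf\Big\{m\ge1:\max_s\|P_\pi^m(s,\cdot)-\eta_\pi\|_1\le\tfrac12\Big\}.$$

The gain of $\pi$ is $\alpha^\pi=\eta_\pi[r_\pi]$, and $\bar\alpha=\max_{\pi\in\Pi}\alpha^\pi$.

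Any two rows of $P_\pi^\tau$ are within $\ell_1$ distance $1$, so $|P_\pi^\tau f|_{\rm span}\le\frac12|f|_{\rm span}$. Hence $g=\sum_{k\ge0}(P_\pi^kf-\eta_\pi[f])$ converges and satisfies
$$g-P_\pi g=f-\eta_\pi[f],\qquad |g|_{\rm span}\le2\Big|\sum_{k<\tau}P_\pi^kf\Big|_{\rm span}.\tag{2.1}$$
Put $H=2\tau$. Taking $f=r_\pi$ and shifting gives a bias function $u^\pi:S\to[0,H]$ with $u^\pi-P_\pi u^\pi=r_\pi-\alpha^\pi$.

By the unichain optimality equation (Puterman, 1994, Section 8.4), there is an optimal $\bar\pi\in\Pi$ such that $u:=u^{\bar\pi}$ satisfies
$$\bar\alpha+u(s)\ge r(s,a)+p_{s,a}[u]\quad\text{for all }(s,a),\text{ with equality at }a=\bar\pi(s).\tag{2.2}$$

### 2.2 Single Trajectory Access

The learner starts at an arbitrary state $X_0$. At time $t$ it chooses $A_t$ and observes $X_{t+1}\sim p_{z_t}$, where $z_t=(X_t,A_t)$. It has no other access to the dynamics. We abbreviate $r_t=r(z_t)$, $p_t=p_{z_t}$ and $\sigma_t=\sigma_{z_t}$, and define the *drift*
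$$\mathcal D_tf=p_t[f]-f(X_t).$$

## 3 Optimal Sample Complexities from a Single Trajectory

### 3.1 A Sample Efficient Algorithm for a Given Target

The algorithm uses universal constants $c_0\in(0,1/16]$, $c_1\ge1$ and $c_2\ge10^4$, chosen in this order in Appendix A. Given $\epsilon\in(0,1]$, let $T=2^J$ be the smallest power of two with
$$T\ge c_2\,dH\,(\epsilon^{-2}+J^6\epsilon^{-1}).\tag{3.1}$$
Then $J=O(\log(3d\tau/\epsilon))$. Since $\log^6(1/\epsilon)=O(1/\epsilon)$, we have $T=O(N(\epsilon))$, where
$$N(\epsilon):=d\tau\big(\epsilon^{-2}+\epsilon^{-1}\log^6(3d\tau)\big).$$
Set
$$G=11H,\qquad\theta=\frac{c_0}{J^2},\qquad K=\frac{8GJ}{\theta},\qquad B=K+\frac{c_1H}{\epsilon},\qquad\lambda(b)=b\log\frac{eB}{b}.$$
On $(0,B]$ the function $\lambda$ is increasing, and $b\le\lambda(b)\le2\sqrt{bB}$.

Let $\hat p_{z,m}$ be the empirical law of the first $m$ transitions from $z$ in the current call, and let $\hat\sigma^2_{z,m}(f)$ be the variance of $f$ under it. Define
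$$\beta_{z,m}(f)=\min_{K\le b\le B}\Big\{\frac{\hat\sigma_{z,m}^2(f)}{b}+\frac{20\lambda(b)}{m}\Big\},\qquad U_{z,m}(f)=\hat p_{z,m}[f]+\beta_{z,m}(f).$$
The map $U_{z,m}$ is nondecreasing on $[0,G]^S$. Indeed, for fixed $b\ge2G$, the derivative in $f(s)$ is $\hat p_{z,m}(s)\{1+2(f(s)-\hat p_{z,m}[f])/b\}\ge0$.

> **Algorithm 1: $\mathrm{Target}(\rho,\epsilon)$**
>
> Start from the current state with $Q\equiv G$ and no data. At all times $V(s)=\max_aQ(s,a)$. Also, $m(z)$ is the largest power of two not exceeding the number of transitions seen from $z$, or $0$ if there are none.
>
> For $t=0,\dots,T-1$:
> 1. While some $z$ with $m(z)\ge1$ satisfies $Q(z)-1/T\ge\max\{0,\ r(z)-\rho+U_{z,m(z)}(V)\}$, decrease $Q(z)$ by $1/T$.
> 2. Set $Q_t=Q$ and $V_t=V$. Let $\pi_t\in\Pi$ be greedy for $Q_t$, with a fixed rule for ties.
> 3. Play $A_t=\pi_t(X_t)$ and observe $X_{t+1}$.
>
> Return $\bar r=T^{-1}\sum_{t<T}r_t$ and the policy $\pi_t$ at a uniformly random time $t<T$.

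The entries of $Q$ are multiples of $1/T$ in $[0,G]$, so there are at most $dGT$ decrements. The table changes only after some $m(z)$ changes, so the policy changes at most $dJ$ times.

**Theorem 1.** *Let Assumption 1 hold, $\rho\in[-1,1]$ and $\epsilon\in(0,1]$. From any starting state, with probability at least $0.9$, both of the following hold for $\mathrm{Target}(\rho,\epsilon)$.*

*(i) $\big|\bar r-T^{-1}\sum_{t<T}\alpha^{\pi_t}\big|\le\epsilon$.*

*(ii) If $\epsilon\le\bar\alpha-\rho\le4\epsilon$, then $\bar r\ge\rho-\epsilon$.*

The proof is in Appendix A.

### 3.2 An Optimal Sample Complexity Upper Bound for AMDPs

The full algorithm first locates $\bar\alpha$ and then extracts a policy. All calls and evaluations run consecutively on the same trajectory.

> **Algorithm 2: Bisection and validation**
>
> Input: $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Set $x=0$, $w=1$, $k^*=\min\{k:(3/4)^k\le\epsilon/11\}$ and $n=\lceil3\log(4/\delta)\rceil$.
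>
> 1. For $k=1,\dots,k^*$:
>    - Call $\mathrm{Target}(x+w/2,\,w/8)$ a total of $\lceil4\log(2^{k^*-k+3}/\delta)\rceil$ times.
>    - If more than half of the calls return $\bar r\ge x+3w/8$, replace $x$ by $x+w/4$.
>    - Replace $w$ by $3w/4$.
> 2. Repeat at most $n$ times:
>    - Obtain a policy $\pi$ from $\mathrm{Target}(x-w,\,w)$.
>    - Follow $\pi$ for $2\lceil2\log(4n/\delta)\rceil+1$ blocks of $\lceil2000H/w^2\rceil$ steps each.
>    - If the median of the blocks' average rewards is at least $x-9w$, return $\pi$.
> 3. If no policy was accepted, return the last one.

**Theorem 2.** *Under Assumption 1, the output $\hat\pi\in\Pi$ of Algorithm 2 satisfies $\bar\alpha-\alpha^{\hat\pi}\le\epsilon$ with probability at least $1-\delta$. The expected number of transitions is*
$$O\Big(|S||A|\,\tau\Big(\frac1{\epsilon^2}+\frac{\log^6(3|S||A|\tau)}{\epsilon}\Big)\log\frac1\delta\Big).\tag{3.2}$$
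*On every run, the number of transitions is at most (3.2) plus $O(\tau\epsilon^{-2}\log^2(1/\delta))$. In particular, (3.2) holds on every run if $\delta\ge e^{-|S||A|}$.*

The proof is in Appendix B.1.

*Remark.* A generative model can produce a trajectory. Theorem 2 therefore implies the $\widetilde O(|S||A|t_{\rm mix}\epsilon^{-2})$ bound of Wang, Blanchet and Glynn (2024) on the whole range $\epsilon\in(0,1]$, with the same policy class.

### 3.3 Matching Lower Bounds

The next result adapts standard tree constructions (Jaksch, Ortner and Auer, 2010) to the uniformly ergodic class. See Zurek and Chen (2026a) for the corresponding bounds in terms of the diameter.

**Theorem 3.** *Let $|S|\ge4$, $|A|\ge2$, $\tau\ge8\log_2|S|$, $\epsilon\le1/26$ and $\delta\le1/4$. Suppose an algorithm with a generative model returns an $\epsilon$-optimal $\hat\pi\in\Pi$ with probability at least $1-\delta$ on every AMDP of this size with $t_{\rm mix}\le\tau$. Then it uses $\Omega(d\tau\epsilon^{-2}\log(1/\delta))$ samples in expectation on some such AMDP. If it fixes the number of samples from each pair in advance, it uses $\Omega(d\tau\epsilon^{-2}\log(d/\delta))$ samples.*

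The proof is in Appendix B.2.

*Remark.* For $\epsilon\le\log^{-6}(3d\tau)$, Theorems 2 and 3 agree up to a constant. In this range, for fixed $\delta$, Algorithm 2 improves on every fixed-allocation generative method by a factor of order $\log d$.

## 4 Concluding Remarks

Three limitations remain. First, we prove optimality up to a constant only for $\epsilon\le\log^{-6}(3d\tau)$. For larger $\epsilon$ our bound is optimal up to logarithms, and the generative bound of Zurek and Chen (2026a) can be smaller. We do not know whether one trajectory must pay a logarithm there.

Second, for $\delta<e^{-d}$ the sharp bound is proved only for the expected number of transitions.

Third, the algorithm needs an upper bound on $t_{\rm mix}$, as does that of Wang, Blanchet and Glynn (2024). Its numerical constants are also large, and we have not tried to optimize them.

# Appendices

## A Statistical Properties of the Target Algorithm

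In Appendices A, C and D, the letter $C$ denotes universal constants that do not depend on $c_0,c_1,c_2$. By (3.1), $T\ge\max\{10^4,\,d,\,G,\,(1+dJ)H\}$. Put
$$\kappa=\bar\alpha-\rho,\qquad R=dB+\frac{HT}{B}+\frac{dGJ^4}{\theta}.$$
Theorem 1 follows from two propositions, proved in Appendix C, and one lemma, proved in Appendix D.

**Proposition A.1.** *Let $c_1$ and $c_2$ be sufficiently large. If $\kappa\ge\epsilon$, then with probability at least $0.98$, $V_t(s)>u(s)$ for all $t$ and $s$.*

**Proposition A.2.** *Let $c_0$ be sufficiently small and $\kappa\ge0$. With probability at least $0.96$, if $V_t(s)>u(s)$ for all $t$ and $s$, then*
$$\sum_{t<T}(\rho-r_t)\le C(R+c_0\kappa T).$$

**Lemma 1.** *Consider $n$ steps of any learner. Let $f_t:S\to[0,H]$ be determined by the history up to $X_t$ and satisfy $\mathcal D_tf_t\le1$. Suppose $t\mapsto f_t$ changes at most $k-1$ times, where $kH\le n$. Then*
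$$E\sum_{t<n}\sigma_t^2(f_t)\le5Hn,\qquad E\Big|\sum_{t<n}\mathcal D_tf_t\Big|\le\sqrt{5Hn}+kH.$$

### A.1 Proof of Theorem 1

We have $\mathcal D_tu^{\pi_t}=\alpha^{\pi_t}-r_t\le1$. Lemma 1 with $k=1+dJ$ and (3.1) give
$$E\Big|\sum_{t<T}(\alpha^{\pi_t}-r_t)\Big|\le\epsilon T\big(\sqrt{5/c_2}+2/c_2\big).$$
For large $c_2$, Markov's inequality gives (i) with probability $0.99$.

Now let $\epsilon\le\kappa\le4\epsilon$. By (3.1) and the definitions of $\theta$, $K$ and $B$,
$$R+c_0\kappa T\le\epsilon T\Big(4c_0+\frac1{c_1}+\frac{c_1}{c_2}+\frac{99}{c_0c_2}\Big).$$
Choose $c_0$ small, then $c_1$ large, then $c_2$ large. The two propositions give $\sum_t(\rho-r_t)\le\epsilon T$ with probability $0.94$. A union bound finishes the proof. ∎

## B Optimal Sample Complexity for AMDPs

### B.1 Proof of Theorem 2

We use the following case of the Azuma–Hoeffding inequality. If each of $n'$ successive trials succeeds with conditional probability at least $0.9$, then more than half succeed with probability at least $1-e^{-0.32n'}$.

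*Bisection.* Say that a call succeeds if the conclusion of Theorem 1 holds. With probability at least $1-\delta/4$, more than half of the calls succeed in every stage. We claim that $\bar\alpha\in[x,x+w]$ then holds throughout. It holds initially.

If a stage raises $x$, some successful call has $\bar r\ge x+3w/8$. Part (i) then gives $\bar\alpha\ge x+w/4$.

If $\bar\alpha\ge x+5w/8$, part (ii) applies to every successful call, so the stage raises $x$. Hence a stage that does not raise $x$ has $\bar\alpha<x+3w/4$. This proves the claim.

*Validation.* Suppose $\bar\alpha\in[x,x+w]$ after the bisection. A call $\mathrm{Target}(x-w,w)$ has $\kappa\in[w,2w]$. If it succeeds, then $T^{-1}\sum_t(\bar\alpha-\alpha^{\pi_t})\le4w$. The summands are nonnegative. By Markov's inequality, the returned policy has $\alpha^\pi\ge x-8w$ with conditional probability at least $0.45$.

Apply Lemma 1 to one block, with $f_t=u^\pi$ and $k=1$. The block average has expected distance at most $w/10$ from $\alpha^\pi$. It is therefore within $w$ of $\alpha^\pi$ with conditional probability at least $0.9$. So the median is within $w$ of $\alpha^\pi$ except with probability $\delta/(4n)$.

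Each round thus accepts with conditional probability at least $0.4$, and all rounds reject with probability at most $0.6^n\le\delta/4$. With probability at least $1-\delta/4$ all medians are accurate. An accepted policy then satisfies
$$\alpha^\pi\ge x-10w\ge\bar\alpha-11w\ge\bar\alpha-\epsilon.$$
The total failure probability is less than $\delta$.

*Number of transitions.* Let $L=\log(1/\delta)$. Stage $k$ costs $O\big((3/4)^{k^*-k}(L+k^*-k)N(\epsilon)\big)$ transitions, and these costs sum to $O(LN(\epsilon))$. The at most $n$ calls in step 2 also cost $O(LN(\epsilon))$.

Each evaluation of a policy costs $O(\tau L/\epsilon^2)$. There are at most $n=O(L)$ evaluations, and their expected number is at most $2.5+n\delta/4=O(1)$. Both bounds follow. ∎

### B.2 Proof of Theorem 3

*The instances.* Choose $n\ge1$ with $2^{n+1}\le|S|<2^{n+2}$, and let $q=2/\tau$. Then $q\le1/8$ and $qn\le1/4$. The states are a binary tree of depth $n$, a goal, and unused states that lead to the root. The reward is $1$ at the goal and $0$ elsewhere.

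Every transition is a reset to the root with probability $q$. Since $2(1-q)^\tau<1/2$, we have $t_{\rm mix}\le\tau$. Absent a reset, the goal stays put, and an internal node moves left under the first action and right under the others.

Call the $k=2^n|A|>d/4$ leaf-action pairs *arms*. Arm $j$ has a parameter $\mu_j\in[1,2]$. It moves to the root with probability $q$, moves to the goal with probability $q\mu_j$, and otherwise stays put.

A policy in $\Pi$ selects one arm $j$. The balance equations give its gain as $(1-q)^n\mu_j/(1+\mu_j)$. With $x=13\epsilon$, parameters that differ by at least $x$ give gains that differ by at least $x/12>\epsilon$. For parameters that differ by at most $2x$, the two transition laws satisfy
$$\mathrm{KL}\le\chi^2\le(2xq)^2(1/q+8/5)\le5qx^2.$$

*Adaptive sampling.* In the base model, let $\mu_1=1+x$ and let all other parameters be $1$. For $j\ne1$, alternative $j$ changes $\mu_j$ to $1+2x$. The algorithm selects arm $1$ with probability at least $1-\delta$ in the base model, and at most $\delta$ in each alternative.

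Let $N_j$ count the samples from arm $j$. The chain rule and data processing for KL divergence (Kaufmann, Cappé and Garivier, 2016, Lemma 1) give, in the base model,
$$5qx^2\,E[N_j]\ge(1-2\delta)\log\frac{1-\delta}{\delta}.$$
Summing over $j\ne1$ proves the first claim.

*Fixed allocation.* With $N$ samples in total, at least $k/2$ arms receive at most $2N/k$ samples each. For each such arm $j$, consider the model with $\mu_j=1+x$ and all other parameters $1$. The algorithm identifies $j$ with probability at least $3/4$. Fano's inequality, with the all-ones model as reference, gives
$$\tfrac34\log(k/2)-\log2\le10qx^2N/k.$$
So $N=\Omega(d\tau\epsilon^{-2}\log d)$ if $k\ge16$. If $k<16$, then $\log d$ is bounded. Together with the first claim, this proves the second. ∎

## C Proofs of Key Propositions

We realize one call of Algorithm 1 using independent variables $Y_{z,i}\sim p_z$, where the $i$th use of $z$ leads to $Y_{z,i}$. The trajectory then has the correct law. Moreover, $\hat p_{z,m}$ is defined for every $m\in\mathcal M:=\{1,2,4,\dots,T/2\}$, whether or not $z$ is used $m$ times. All sums and maxima over $m$ are restricted to $\mathcal M$. Put
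$$v_{z,m}=m\sigma_z^2(u),\qquad Z_{z,m}=m(p_z-\hat p_{z,m})[u],\qquad\Lambda_{z,m}=\sum_{i\le m}(u(Y_{z,i})-p_z[u])^2.$$
Omitting indices, $EZ^2=E\Lambda=v$, $\mathrm{Var}(\Lambda)\le H^2v$, and $m\hat\sigma^2(u)=\Lambda-Z^2/m$.

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded in absolute value by $h$ and with total variance $v$, exceeds $\sqrt{2vx}+hx$ with probability at most $e^{-x}$. For $h>0$ we also define
$$\Gamma^h_{z,m}(f)=m\Big\{|(\hat p_{z,m}-p_z)[f]|+\frac\theta h\hat\sigma_{z,m}^2(f)-\frac{4\theta}h\sigma_z^2(f)\Big\}.$$

**Lemma 2.** *If $f:S\to[0,h]$ is deterministic, then $E\exp(\theta\,\Gamma^h_{z,m}(f)/h)\le2$.*

### C.1 Proof of Proposition A.1

In this proof, a subscript $s$ stands for the pair $(s,\bar\pi(s))$. We write $P=P_{\bar\pi}$ and $\eta=\eta_{\bar\pi}$, and omit the indices $s,m$ when they are clear. We will construct a function $W>u$ below which $V$ never falls.

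Since $|Pu-u|\le1$ and $0\le u\le H$, we have $\sigma^2(u)\le P(u^2)-u^2+2H$. Therefore
$$\eta[\sigma^2(u)]\le2H,\qquad\sum_{k<\tau}P^k\sigma^2(u)\le2H^2.\tag{C.1}$$

**Step 1: the uncovered errors.** Let $\ell(v)=\max\{0,\log(B/\sqrt v)\}$ and $\omega(v)=4\sqrt{v\ell(v)}+K$, with $\omega(0)=K$. Define $y(s)$ by rounding
$$\min\Big\{\max_m\frac{(Z_{s,m}-\omega(v_{s,m}))_+}{m},\ \frac{\sigma_s^2(u)}H\Big\}\tag{C.2}$$
up to a multiple of $1/T$. It depends only on the samples from $(s,\bar\pi(s))$, and it is $0$ if $\sigma_s(u)=0$.

For $v>0$, Bernstein's inequality with $x=\min\{4\ell(v),K/H\}$ gives $\Pr(Z>\omega(v))\le e^{-4\ell(v)}+T^{-6}$. By Cauchy–Schwarz,
$$\frac{E(Z-\omega(v))_+}{m}\le\frac{\sqrt v}{m}\big(e^{-2\ell(v)}+T^{-3}\big)\le\frac{\sigma_s^2(u)}B\min\Big\{\frac{\sqrt v}B,\frac B{\sqrt v}\Big\}+\frac H{T^3}.$$
Since $v$ doubles with $m$, the minima sum to at most $7$. Thus $Ey(s)\le7\sigma_s^2(u)/B+2/T$, and (C.1) gives $E\,\eta[y]\le14\epsilon/c_1+2/T$. For large $c_1$ and $c_2$, with probability $0.99$,
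$$2\eta[y]\le\epsilon.\tag{C.3}$$

**Step 2: the correction.** We always have $y\le\sigma^2(u)/H+1/T$. So (C.1) gives $0\le\sum_{k<\tau}P^ky\le2H+1$. Apply (2.1) with $f=-y$ and shift the solution to have minimum zero. Since $4H+2\le5H$, this gives $g:S\to[0,5H]$, determined by $y$, with $Pg-g=y-\eta[y]$. Put
$$\psi=\frac{(5H+g)^2}{10H},\qquad W=u+\psi.$$
Then $u<W\le G$. Also, $\psi$ is a $2$-Lipschitz function of $g$, so
$$P\psi-\psi=\frac{10H+Pg+g}{10H}\,(y-\eta[y])+\frac{\sigma^2(g)}{10H}\ \ge\ y-2\eta[y]+\frac{\sigma^2(\psi)}{40H}.\tag{C.4}$$

**Step 3: concentration.** We claim that, with probability at least $1-2/T$, for all $s$ and $m$,
$$Z\le v/H+K,\qquad m\hat\sigma^2(u)\ge v/2-K^2,\tag{C.5}$$
$$(p-\hat p)[\psi]+\frac{\hat\sigma^2(\psi)}K\le\frac{\sigma^2(\psi)}{40H}+\frac Km.\tag{C.6}$$

Use Bernstein's inequality with $x=3J$ and a union bound. With probability $1-1/T$, for all $s$ and $m$,
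$$|Z|\le\sqrt{6vJ}+3HJ,\qquad\Lambda\ge v-\sqrt{6H^2vJ}-3H^2J\ge v/2-6H^2J.$$
The first bound gives $Z\le v/H+5HJ$. Since $v/m\le H^2$, it also gives $Z^2/m\le30H^2J^2$. As $K\ge88HJ$, (C.5) follows.

For (C.6), fix $s$ and condition on the samples from all other pairs. The number $y(s)$ has at most $T^2$ possible values. So $\psi$ belongs to a fixed set of at most $T^2$ functions with values in $[0,G]$. By Lemma 2, each of them has $\Gamma^G_{s,m}>K$ with probability at most $2e^{-8J}$.

A union bound gives $\Gamma^G_{s,m}(\psi)\le K$ for all $s,m$ with probability $1-1/T$. This implies (C.6), because $1/K\le\theta/G$ and $4\theta/G\le1/(40H)$.

**Step 4: $W$ is a barrier.** Assume (C.3), (C.5) and (C.6). By (C.5), the minimum in (C.2) equals its first argument. Hence
$$\hat p[u]+\omega(v)/m\ge p[u]-y(s).\tag{C.7}$$

For every $b\in[K,B]$ we have $v/(4b)+16\lambda(b)\ge\omega(v)-K$. This is trivial if $v=0$ or $\ell(v)=0$. Otherwise, for $b\le\sqrt v$ use $\lambda(b)\ge b\ell(v)$ and the AM–GM inequality. For $b>\sqrt v$ use $\lambda(b)\ge\lambda(\sqrt v)=\sqrt v(1+\ell(v))$.

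Combine this with $\hat\sigma^2(W)\ge\frac12\hat\sigma^2(u)-\hat\sigma^2(\psi)$, with (C.5), and with $\lambda(b)\ge K$. We obtain
$$\beta_{s,m}(W)\ge\frac{\omega(v)+K}m-\frac{\hat\sigma^2(\psi)}K.$$
Now (C.7), (C.6) and (C.4) give
$$U_{s,m}(W)\ge p_s[u]-y(s)+p_s[\psi]-\frac{\sigma_s^2(\psi)}{40H}\ge p_s[u]+\psi(s)-2\eta[y].$$
By (2.2), (C.3) and $\kappa\ge\epsilon$,
$$r(s,\bar\pi(s))-\rho+U_{s,m}(W)\ge W(s)\quad\text{for all }s,m.$$

Initially $Q(s,\bar\pi(s))=G\ge W(s)$ for all $s$. As long as $Q(s,\bar\pi(s))\ge W(s)$ for all $s$, we have $V\ge W$. By monotonicity of $U_{s,m}$, a decrement then leaves
$$Q(s,\bar\pi(s))\ge r(s,\bar\pi(s))-\rho+U_{s,m}(V)\ge W(s).$$
By induction, $V_t\ge W>u$ for all $t$. ∎

### C.2 Decomposing the Value Estimates

Suppose $V_t>u$ for all $t$. For $0\le j\le J$, split $\{0,\dots,T-1\}$ into consecutive *level-$j$ blocks* of length $2^j$. Let $V_t^j=V_{t'}$, where $t'$ is the last time in the level-$j$ block containing $t$. Thus $V_t^0=V_t$. Put $V_t^{J+1}=u$ and
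$$\Delta_t^j=V_t^j-V_t^{j+1}\in[0,G]^S,\qquad0\le j\le J.$$
As $t$ ranges over a level-$j$ block $I$, $\Delta_t^j$ equals one function $\Delta_I^j$. For $j<J$, the nonzero $\Delta_I^j$ are decrements of $V$ over disjoint time intervals. For $j=J$ there is only one block. In both cases,
$$\sum_I\sum_s\Delta_I^j(s)\le|S|G.\tag{C.8}$$

For each *height* $h\in\{G/2,G/4,\dots,G/T\}$, let $\mathrm{cl}_h(x)=\min\{(x-h)_+,h\}$. On $[0,G]$ we have $x=\min\{x,G/T\}+\sum_h\mathrm{cl}_h(x)$. For an index $\nu=(j,h)$, define the *layer*
$$\phi_t^\nu=\mathrm{cl}_h\circ\Delta_t^j.$$
There are at most $2J^2$ indices, and their heights sum to at most $2JG$. Each of $V_t^j-u$ and $V_t-V_t^j$ is a sum of distinct layers plus a remainder with values in $[0,2JG/T]$. The indices in this sum do not depend on $t$.

By (C.8), at most $|S|G/h$ pairs $(I,s)$ carry a nonzero value of $\phi^\nu$. Each such value has the form $\mathrm{cl}_h(i/T)$ if $j<J$, or $\mathrm{cl}_h(i/T-u(s))$ if $j=J$, for an integer $0\le i\le GT$.

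Let $\Phi_\nu$ be the set of all sequences $(\phi_t)_{t<T}$ that are constant on level-$j$ blocks and have these two properties. This set is deterministic. There are fewer than $T^5$ triples $(I,s,i)$, so
$$\log|\Phi_\nu|\le5J|S|G/h.\tag{C.9}$$

**Lemma 3.** *With probability at least $0.99$, the following hold for all $\nu=(j,h)$ and all $\phi\in\Phi_\nu$.*

*(a) For every $m\in\mathcal M$, $\ \sum_z\max_t\big(\Gamma_{z,m}^h(\phi_t)\big)_+\le CdGJ/\theta$.*

*(b) For both $\chi=\phi$ and $\chi=\phi^2/(2h)$,*
$$\sum_t\big(p_t[\chi_t]-\chi_t(X_{t+1})\big)\le\frac\theta h\sum_t\sigma_t^2(\phi_t)+\frac{CdGJ}\theta.$$

The errors at the fixed function $u$ form the leading term and are treated separately. Let $b_{z,m}$ be the point of $[K,B]$ nearest to $\sqrt{v_{z,m}}$, and put
$$\xi_{z,m}=|Z_{z,m}|+2\Lambda_{z,m}/b_{z,m}+20\lambda(b_{z,m}).$$

**Lemma 4.** *For every $z$, $\ E\sum_m(\xi_{z,m}-25v_{z,m}/B)_+\le C(B+KJ^2)$.*

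### C.3 Proof of Proposition A.2

Let $n_z$ be the number of times $t<T$ with $z_t=z$. Then $\sum_z\sum_{m\le n_z}v_{z,m}\le2\sum_t\sigma_t^2(u)$. By (2.2), $\mathcal D_tu\le\bar\alpha-r_t\le1$, so Lemma 1 applies to $f_t=u$ with $k=1$. Note also that $\sqrt{HT}\le R$ and $dKJ^2\le8R$. Lemmas 1 and 4 and three uses of Markov's inequality give, with probability $0.97$,
$$\sum_t\mathcal D_tu\le CR,\qquad\sum_z\sum_{m\le n_z}\xi_{z,m}\le CR.\tag{C.10}$$

Assume (C.10), the conclusions of Lemma 3, and $V_t>u$ for all $t$. The rest of the proof is deterministic. Define
$$\mathcal E_t=\sum_{\nu=(j,h)}\frac{\sigma_t^2(\phi_t^\nu)}h,\qquad\mathcal E=\sum_t\mathcal E_t.$$

**Step 1: the estimation errors in terms of $\mathcal E$.** Let $m_t$ be the value of $m(z_t)$ when $A_t$ is chosen, and let $\mathcal M_t=\{m\in\mathcal M:m_t\le m\le n_{z_t}\}$. At the at most $d$ times with $m_t=0$, put $e_t=G+1$. At all other times put
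$$e_t=\max_{j\le J,\ m\in\mathcal M_t}\big|(\hat p_{z_t,m}-p_t)[V_t^j]\big|+\beta_{z_t,m_t}(V_t)+\frac1T.$$

Let $\gamma_{z,m}=\sum_\nu\max_t(\Gamma_{z,m}^h(\phi_t^\nu))_+$. Lemma 3(a) gives $\sum_{z,m}\gamma_{z,m}\le CdGJ^4/\theta\le CR$. By the definition of $\Gamma$,
$$\sum_\nu\Big\{\big|(\hat p_{z_t,m}-p_t)[\phi_t^\nu]\big|+\frac\theta h\hat\sigma_{z_t,m}^2(\phi_t^\nu)\Big\}\le4\theta\mathcal E_t+\frac{\gamma_{z_t,m}}m.\tag{C.11}$$

To bound the bonus, take $b=b_{z_t,m_t}$ in its definition. Omitting the indices $z_t,m_t$,
$$\beta(V_t)\le\frac{\xi}{m_t}+\frac{2\hat\sigma^2(V_t-u)}K\le\frac{\xi}{m_t}+\sum_\nu\frac\theta h\hat\sigma^2(\phi_t^\nu)+\frac{JG}T.$$
The last step uses the triangle inequality for $\hat\sigma$, the value $K=8GJ/\theta$, and Cauchy–Schwarz in the form $(\sum_\nu\hat\sigma(\phi_t^\nu))^2\le2JG\sum_\nu\hat\sigma^2(\phi_t^\nu)/h$.

Write $V_t^j=u+(V_t^j-u)$ in the first term of $e_t$, and apply (C.11) both there and in the bonus. For $m_t\ge1$ this gives
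$$e_t\le8\theta\mathcal E_t+2\sum_{m\in\mathcal M_t}\frac{\xi_{z_t,m}+\gamma_{z_t,m}}m+\frac{CJG}T.$$
For each $(z,m)$, fewer than $2m$ times have $z_t=z$ and $1\le m_t\le m$. Hence, by (C.10),
$$\sum_te_t\le8\theta\mathcal E+CR.\tag{C.12}$$

**Step 2: a lower bound on the drifts.** We first show that
$$\rho-r_t\le\mathcal D_tV_t+e_t.\tag{C.13}$$
This is immediate if $m_t=0$. Otherwise, $Q_t(z_t)=V_t(X_t)>0$ is at least $1/T$. Since the while loop has stopped, $V_t(X_t)-1/T<r_t-\rho+U_{z_t,m_t}(V_t)$, which gives (C.13).

Next we show that
$$\mathcal D_t(V_t-V_t^j)\ge-2e_t-\kappa\qquad(0\le j\le J+1).\tag{C.14}$$
For $j=J+1$, combine (C.13) with $\mathcal D_tu\le\bar\alpha-r_t$. If $m_t=0$, the left side is at least $-G$. In the remaining case, $V_t^j=V_{t'}$ for some $t'\ge t$, and there are two possibilities.

- Suppose $Q_{t'}(z_t)=Q_t(z_t)$. Then the nonnegative function $V_t-V_{t'}$ vanishes at $X_t$, so its drift is nonnegative.
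- Otherwise, consider the last decrement of $Q(z_t)$ before $Q_{t'}$ is recorded. It used some $m\in\mathcal M_t$ and some $V\ge V_{t'}$. Therefore
$$V_{t'}(X_t)\ge Q_{t'}(z_t)\ge r_t-\rho+\hat p_{z_t,m}[V_{t'}]\ge r_t-\rho+p_t[V_{t'}]-e_t.$$
So $\mathcal D_tV_{t'}\le\rho-r_t+e_t$, and (C.13) gives (C.14).

**Step 3: the total absolute drift.** Fix $\nu=(j,h)$, and let $\chi$ be $\phi^\nu$ or $(\phi^\nu)^2/(2h)$. Then $0\le\chi_t\le\Delta_t^j$. Telescoping within level-$j$ blocks and using (C.8), we get $\sum_t(\chi_t(X_{t+1})-\chi_t(X_t))\le|S|G$. With Lemma 3(b), this yields
$$\sum_t\mathcal D_t\chi_t\le\frac\theta h\sum_t\sigma_t^2(\phi_t^\nu)+\frac{CdGJ}\theta.\tag{C.15}$$
Summing over the layers of $V_t-V_t^j$ and adding the remainder gives
$$\sum_t\mathcal D_t(V_t-V_t^j)\le\theta\mathcal E+CR\qquad(0\le j\le J+1).\tag{C.16}$$

If $c\ge0$ and $x\ge-c$, then $|x|\le x+2c$. So (C.12), (C.14) and (C.16) bound $\sum_t|\mathcal D_t(V_t-V_t^j)|$ by $C(\theta\mathcal E+R+\kappa T)$. Taking differences between consecutive values of $j$,
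$$\sum_t|\mathcal D_t\Delta_t^j|\le C(\theta\mathcal E+R+\kappa T)\qquad(0\le j\le J).\tag{C.17}$$

**Step 4: bounding $\mathcal E$.** Let $F_h(x)=h^{-1}\int_0^x\mathrm{cl}_h(x')\,dx'$. This function is convex and $1$-Lipschitz. On $[0,G]$,
$$F_h=\frac{\mathrm{cl}_h^2}{2h}+\sum_{h'>h}\mathrm{cl}_{h'},\tag{C.18}$$
where $h'$ ranges over heights. The derivative of $F_h$ is $(1/h)$-Lipschitz, so the standard inequality for smooth convex functions gives
$$F_h(x')-F_h(x)-F_h'(x)(x'-x)\ge\frac{(\mathrm{cl}_h(x')-\mathrm{cl}_h(x))^2}{2h}.$$
Take $x=p_t[\Delta_t^j]$ and $x'=\Delta_t^j(s)$, and average over $s\sim p_t$. We obtain
$$\frac{\sigma_t^2(\phi_t^\nu)}{2h}\le p_t[F_h\circ\Delta_t^j]-F_h(p_t[\Delta_t^j])\le\mathcal D_t(F_h\circ\Delta_t^j)+|\mathcal D_t\Delta_t^j|.$$

Sum over $t$. By (C.18) and (C.15), the first term on the right contributes at most $\theta\mathcal E+CR$. The second is bounded by (C.17). Now sum over the at most $2J^2$ indices $\nu$ and multiply by $\theta=c_0/J^2$:
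$$\theta\mathcal E\le Cc_0(\theta\mathcal E+R+\kappa T).$$
This $C$ does not depend on $c_0$. If $Cc_0\le1/2$, then $\theta\mathcal E\le2Cc_0(R+\kappa T)$.

Finally, combine (C.13), (C.12), (C.16) with $j=J+1$, and (C.10):
$$\sum_t(\rho-r_t)\le\sum_te_t+\sum_t\mathcal D_t(V_t-u)+\sum_t\mathcal D_tu\le9\theta\mathcal E+CR\le C(R+c_0\kappa T).\qquad∎$$

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Since $0\le f_t\le H$ and $1-\mathcal D_tf_t\ge0$,
$$\sigma_t^2(f_t)=\mathcal D_t(f_t^2)-\big(p_t[f_t]+f_t(X_t)\big)\mathcal D_tf_t\le\mathcal D_t(f_t^2)+2H(1-\mathcal D_tf_t).$$
For $g_t=f_t$ or $g_t=f_t^2$, write
$$\sum_t\mathcal D_tg_t=\sum_t\big(p_t[g_t]-g_t(X_{t+1})\big)+\sum_t\big(g_t(X_{t+1})-g_t(X_t)\big).$$
The first sum is a martingale with mean zero. The second telescopes on each of at most $k$ intervals. Its absolute value is at most $kH$ for $g_t=f_t$, and at most $kH^2$ for $g_t=f_t^2$.

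Thus $E\sum_t\sigma_t^2(f_t)\le3kH^2+2Hn\le5Hn$. This expectation is the variance of the martingale for $g_t=f_t$, which gives the second claim. ∎

### D.2 Proof of Lemma 2

Let $x_i=\theta(f(Y_{z,i})-p_z[f])/h$, so that $|x_i|\le1/2$. We use $e^x\le1+x+x^2$ for $x\le1$, together with $(\pm x_i+x_i^2)^2\le\frac94x_i^2$. These give
$$E\exp(\pm x_i+x_i^2)\le1+\tfrac{13}4Ex_i^2\le\exp(4Ex_i^2).$$
Also,
$$\frac\theta h\Gamma_{z,m}^h(f)\le\Big|\sum_{i\le m}x_i\Big|+\sum_{i\le m}(x_i^2-4Ex_i^2).$$
The claim follows from independence and $e^{|x|}\le e^x+e^{-x}$. ∎

### D.3 Proof of Lemma 3

(a) Fix $\nu$, $\phi\in\Phi_\nu$ and $m$. By Lemma 2,
$$E\exp\Big(\frac\theta h\max_t\big(\Gamma_{z,m}^h(\phi_t)\big)_+\Big)\le1+2T.$$
These maxima are independent across $z$, because $\phi$ is deterministic. Apply Markov's inequality to the product over $z$, and take a union bound over $\nu$, $\phi$ and $m$. With probability $0.995$, every sum in (a) is at most
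$$\frac h\theta\Big(d\log(1+2T)+\log|\Phi_\nu|+\log(400J^3)\Big).$$
By (C.9) and $h\le G$, this is at most $CdGJ/\theta$.

(b) Fix $\nu$, $\phi\in\Phi_\nu$ and one of the two choices of $\chi$. The variables $x_t=\theta(p_t[\chi_t]-\chi_t(X_{t+1}))/h$ are martingale differences for the filtration of the trajectory, and $|x_t|\le1$. Since $\chi_t$ is a $1$-Lipschitz function of $\phi_t$, the conditional variance of $x_t$ is at most $\theta^2\sigma_t^2(\phi_t)/h^2$. Therefore
$$E\exp\Big(\sum_t\big(x_t-\theta^2\sigma_t^2(\phi_t)/h^2\big)\Big)\le1.$$
By Markov's inequality and a union bound, with probability $0.995$ each of these exponents is at most $\log|\Phi_\nu|+\log(800J^2)$. Multiply by $h/\theta$ and use (C.9). ∎

### D.4 Proof of Lemma 4

We omit the indices $z,m$, and recall that $v$ doubles with $m$.

If $v\le B^2$, then $b=\max\{K,\sqrt v\}$. Using $\lambda(b)\le2\sqrt{bB}$,
$$E\xi\le3\sqrt v+40B^{1/2}v^{1/4}+40\sqrt{KB}.$$
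Over these $m$, the first two terms form geometric series with sum at most $CB$. The third contributes at most $40J\sqrt{KB}\le20(B+KJ^2)$.

If $v>B^2$, then $b=B$ and $\lambda(b)=B\le v/B$. Hence
$$(\xi-25v/B)_+\le(|Z|-v/B)_++2(\Lambda-2v)_+/B.$$
Here $EZ^4\le3v^2+H^2v\le4v^2$, so
$$E(|Z|-v/B)_+\le(B/v)^3EZ^4\le4B^3/v,\qquad E(\Lambda-2v)_+\le\mathrm{Var}(\Lambda)/v\le H^2.$$
These $m$ therefore contribute at most $8B+2JH^2/B\le C(B+KJ^2)$. ∎
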